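\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\Zs}{\mathcal Z^*}
\newcommand{\RR}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Linear Convergence of Primal-Dual Methods with\\ Inexact Products for Linear and Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
First-order methods for linear and quadratic programming spend their time on matrix-vector products, and a less accurate product is cheaper. We determine how accurate the products must be. Suppose that each product $Mv$ carries an arbitrary error of norm at most $\delta\|v\|$, with its own prescribed tolerance $\delta$, and let $\nu(s)$ count the products with $\delta<s$. Given one accurate residual per bit, an $\alpha$-sharp problem with $\|M\|\le L$ can be solved to $B$ bits if and only if, up to absolute constants,
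\[
\int_0^L\big(1+\nu(s)/B\big)^{-\gamma}\,ds\;\lesssim\;\alpha .
\]
Here $\gamma=1$ for the constraint matrix and $\gamma=2$ for the Hessian. Sufficiency is shown by a deterministic multilevel method, and necessity holds for randomized algorithms with no span restriction. In particular, the rates of restarted primal-dual methods and of conjugate gradients can be attained with products whose average precision does not grow with the condition number.
\end{abstract}

\section{Introduction}

Linear programs (LP) and quadratic programs (QP) that are too large to factorize are solved by methods that use the data only through matrix-vector products. For exact products, the worst-case cost is known. With condition number $\kappa$, each bit of the solution takes $\Theta(\kappa)$ products for a sharp LP \cite{AHLL} and $\Theta(\sqrt\kappa)$ products for a strongly convex quadratic \cite{Nem}.

The remaining way to save work is to make the products cheaper. Lu and Yang \cite{LY} showed that LP retains linear convergence when most products are replaced by unbiased samples. Sampling is one of several ways to trade accuracy for cost. Others include short floating-point formats, truncated inner solves and quantum estimation. Their errors are biased and depend nonlinearly on the input. This paper asks the question common to all of them: \emph{which collections of inexact products suffice to solve the problem?}

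We study
\begin{equation}\label{eq:poi}
\min_{x\in\RR^n}\max_{y\in\RR^m}\ \tfrac12x^TQ_1x+y^TAx-\tfrac12y^TQ_2y+g_1(x)-g_2(y),
\end{equation}
where $Q_1,Q_2\succeq0$ and $g_1,g_2$ are convex with computable proximal maps. This covers LP, convex QP and linear systems. Write $z=(x,y)$, $g(z)=g_1(x)+g_2(y)$, and
\[
F(z)=(K+Q)z,\qquad K=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\qquad Q=\begin{pmatrix}Q_1&0\\0&Q_2\end{pmatrix}.
\]
For $M\in\{K,Q\}$, let $L_M\ge\|M\|$ be known, and put $\gamma_K=1$ and $\gamma_Q=2$. A \emph{product with tolerance $\delta$} takes a vector $v$ and returns any $q$ with $\|q-Mv\|\le\delta\|v\|$. A \emph{budget} for $M$ is a finite multiset of positive tolerances, one for each product allowed. Let $\nu_M(s)$ be the number of its elements below $s$. For an integer $B\ge1$, define
\begin{equation}\label{eq:Gamma}
\Gamma_M=\int_0^{L_M}\big(1+\nu_M(s)/B\big)^{-\gamma_M}\,ds .
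\end{equation}
As in variance reduction, we also allow one \emph{snapshot} per bit, that is, an evaluation of $F$ with a positive tolerance as small as we like.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for $\alpha$-sharp problems (Assumption~\ref{ass:problem}).
\begin{itemize}
\item[(a)] If $\Gamma_K+\Gamma_Q\le c\alpha$, then Algorithm~\ref{alg:outer}, using the products in a suitable fixed order, reduces the distance to the solution set by the factor $2^{-B}$, whatever the errors are. It takes $O\big(B(1+L_K/\alpha+\sqrt{L_Q/\alpha})\big)$ proximal steps.
\item[(b)] If $\Gamma_K+\Gamma_Q\ge C\alpha$, then for every fixed order of the products and snapshots there is a random instance, with admissible errors, on which every algorithm fails to do so with probability at least $0.99$.
\end{itemize}
\end{thm}

Table~\ref{tab} evaluates the criterion on four budgets. If all products have the same tolerance, it must be of order $\alpha$. With mixed tolerances, almost all products may have errors far larger than $\alpha$, large enough to make the matrix look singular or indefinite. The third row is the budget suggested by applying the classical lower bound at each scale separately. It is not enough, because the losses from different scales add up.

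\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|l|}\hline
Budget per bit & Order of $\Gamma$ & Sufficient?\\\hline
$N$ products of tolerance $\delta$ & $\delta+L/N^\gamma$ & iff $\delta\lesssim\alpha$, $N\gtrsim\kappa^{1/\gamma}$\\
The same, with $N'$ of them nearly exact & $\delta/N'^{\gamma}+L/N^\gamma$ & iff $N'\gtrsim(\delta/\alpha)^{1/\gamma}$, $N\gtrsim\kappa^{1/\gamma}$\\
$(Ds/\alpha)^{1/\gamma}$ below each $s$ & $(\alpha/D)\log(D\kappa)$ & no, for fixed $D$ and large $\kappa$\\
$\big((Ds/\alpha)\log^2(8L/s)\big)^{1/\gamma}$ below each $s$ & $\alpha/D$ & yes, for a large constant $D$\\\hline
\end{tabular}
\caption{Consequences of Theorem~\ref{thm:main} for one matrix, with $\kappa=L/\alpha$.}\label{tab}
\end{table}

The algorithm rests on \emph{multilevel prediction} and \emph{anchoring}. Every $2^\ell$ steps, it multiplies the change in a local average of the iterates, with a tolerance that depends on $\ell$. Each answer enters later steps with coefficients whose sum and first moment vanish. Its error can therefore interact only with oscillations of the iterates on the time scale $2^\ell$, and a weak pull toward a recent average damps these oscillations.

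The lower bound adds weak shortcuts to the usual tridiagonal instance. Each shortcut is placed between two consecutive products accurate enough to detect it. A fixed-point argument spreads the solution along the chain so that shortcuts of all strengths act together.

\subsection{Summary of Contributions}

(i) We give a method that keeps the optimal linear rates under adversarial errors. Its guarantee is additive over the levels of accuracy, with no factor lost per level (Section~\ref{sec:alg}).

(ii) We prove a matching lower bound for every sequence of tolerances (Section~\ref{sec:lower}).

(iii) We apply the method to rounding, sampling and quantum estimation (Section~\ref{sec:oracles}). For dense $n\times n$ LP and $\kappa_F=\|A\|_F/\alpha$, \cite{LY} states a cost of $n^2+n\kappa_F$, up to logarithms, for entry sampling. We point out a missing factor in that derivation, and show that the stated cost is attained when the samples are averaged by quantum mean estimation.

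\subsection{Assumptions}

All algorithms start at the origin. Given $\alpha>0$, put
\[
\mu=\alpha/20,\qquad \|z\|_E^2=\|z\|^2+z^TQz/\mu .
\]
For LP this is the Euclidean norm. When $Q\succeq\alpha I$, it is within a constant factor of the rescaled energy norm $(z^TQz/\mu)^{1/2}$ used for conjugate gradients.

\begin{ass}\label{ass:problem}
The function $g$ is proper, closed and convex, and $\Zs=\{z:0\in F(z)+\partial g(z)\}$ is nonempty. With $R_0=\dist_E(0,\Zs)$, a known $\alpha>0$ satisfies
\begin{equation}\label{eq:sharp}
\alpha\dist(z,\Zs)\le\|w\|\quad\text{whenever }\|z\|\le3R_0\text{ and }w\in F(z)+\partial g(z).
\end{equation}
\end{ass}

The goal is a point $z$ with $\dist_E(z,\Zs)\le2^{-B}R_0$.

\begin{ass}\label{ass:oracle}
The matrices are accessed only through products with tolerances. The errors may depend on the instance and on the whole history. Vector operations and proximal steps are exact.
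\end{ass}

A product with tolerance at least $L_M$ is free, since $q=0$ is an admissible answer.

\subsection{Related Literature}

\textbf{Restarts and variance reduction.} Applegate, Hinder, Lu and Lubin \cite{AHLL} obtained the optimal rate for sharp LP with exact products. Lu and Yang \cite{LY} combined restarts with the variance-reduced method of \cite{AM}; see also \cite{CJST}. These stochastic methods rely on unbiased errors. We borrow the pull toward a snapshot from \cite{AZ,AM}. Nested snapshots appear in \cite{ZXG}.

\textbf{Inexact Krylov and gradient methods.} Inexact Krylov theory \cite{SS,ES} allows the tolerance to grow as the residual falls, starting from accurate products. Iterative refinement \cite{CH} confines the highest precision to one residual per cycle, as our snapshots do. Accelerated methods with inexact gradients are analyzed in \cite{dA,DGN}, and \cite{VG} optimizes the tolerances in the error bound of a given method. We know of no earlier characterization, over all methods, of the budgets that suffice.

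\textbf{Sliding and inner-outer iterations.} When the cheap oracle is one fixed nearby operator, upper bounds like the second row of Table~\ref{tab} follow from sliding \cite{LO1,LO2}. Inner-outer iterations can be nested to handle more tolerances, but a direct nesting loses a constant factor at each level. We avoid this loss by combining extrapolation, as in the reflected gradient method \cite{Mal}, with a pyramid decomposition \cite{BA} of the iterate sequence.

\textbf{Lower bounds.} Tridiagonal instances give the classical bounds for exact products \cite{Nem,AHLL,LY}. Recent work \cite{DEM,Sha} extends such bounds to all randomized algorithms. We hide a chain in random directions, as in \cite{WS}. The new ingredient is the multiscale matrix.

\textbf{Quantum methods.} Quantum interior-point methods \cite{KP} depend on the conditioning of Newton systems. Quantum solvers for zero-sum games \cite{BGJST}, including a recent one based on Heisenberg-scaling estimation \cite{Heis}, depend polynomially on the inverse accuracy. The only quantum tool we use is the mean estimator of \cite{KO}.

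\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\dist$, $\dist_E$ for distances in $\|\cdot\|$, $\|\cdot\|_E$. For sequences of vectors indexed by $\mathbb Z$, we put $\ip XY=\sum_t\ip{X_t}{Y_t}$, $\|X\|^2=\ip XX$ and $(\nabla_hX)_t=X_t-X_{t-h}$. Block $k$ of level $\ell$ is the set of times $t$ with $k_\ell(t):=\lceil t/2^\ell\rceil=k$.

\section{Preliminaries}

\subsection{Sharpness}

Condition \eqref{eq:sharp} is metric subregularity. It is implied by sharpness of the normalized duality gap \cite[Appendix]{LY}. It holds globally for solvable unconstrained bilinear problems, with $\alpha$ the least nonzero singular value of $A$. It also holds globally, for every $g$, when $Q\succeq\alpha I$. LP is treated in Section~\ref{sec:lp}.

\subsection{Proximal Points}

The \emph{proximal point} of $z_0$ is the unique $u$ with $\mu(z_0-u)\in F(u)+\partial g(u)$. We need a variant of a standard estimate \cite{Roc}.

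\begin{lem}\label{lem:prox}
For every $z^*\in\Zs$ we have $\|u-z^*\|_E\le\|z_0-z^*\|$. Moreover, $\|u-z_0\|_E\le2\dist_E(z_0,\Zs)$. If $\|u\|\le3R_0$, then $\dist_E(u,\Zs)\le\frac14\dist_E(z_0,\Zs)$.
\end{lem}

\begin{proof}
Since $\partial g$ is monotone and $K$ is skew-symmetric,
\begin{equation}\label{eq:mono}
(u-z^*)^TQ(u-z^*)/\mu\le\ip{z_0-u}{u-z^*}.
\end{equation}
Expanding $\|z_0-z^*\|^2$ gives $\|z_0-u\|^2+\|u-z^*\|_E^2\le\|z_0-z^*\|^2$. This proves the first claim, and the second follows by the triangle inequality. It also gives $\|z_0-u\|\le d:=\dist(z_0,\Zs)$, so $\dist(u,\Zs)\le d/20$ by \eqref{eq:sharp}. Apply \eqref{eq:mono} to the solution nearest to $u$ to get $\dist_E(u,\Zs)^2\le(\frac1{400}+\frac1{20})d^2\le d^2/16$.
\end{proof}

\section{Restarted Multilevel Primal-Dual Method}\label{sec:alg}

\subsection{Algorithm}

An epoch has $T=2^J\ge256$ steps and levels $\ell=0,\dots,J-1$. It starts at $z_0$, and we set $z_t=z_0$ for $t\le0$. The \emph{anchor} $w_k^\ell$ is the mean of $z_t$ over block $k$ of level $\ell$. We also use smoother averages and their increments:
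\begin{equation}\label{eq:pyramid}
a^0_k=\tfrac12(z_k+z_{k-1}),\qquad a_k^{\ell+1}=\tfrac14(a^\ell_{2k}+2a^\ell_{2k-1}+a^\ell_{2k-2}),\qquad v_k^\ell=a_k^\ell-a^\ell_{k-1}.
\end{equation}
The vectors $w_k^\ell$, $a_k^\ell$ and $v_k^\ell$ are known after step $k2^\ell$.

For $M\in\{K,Q\}$ and $1\le j<T/2^\ell$, let $q_j^{M,\ell}$ be the answer to the product $Mv_j^\ell$ with tolerance $\delta^M_\ell$. Before $z_t$ is computed, we predict $M(z_t-z_0)$ by
\begin{equation}\label{eq:est}
\widehat M_t=\sum_{\ell=0}^{J-1}\ \sum_{1\le j<k_\ell(t)}\psi^{j}_{k_\ell(t)-j}\,q_j^{M,\ell}.
\end{equation}
Here $\psi^j_i=0$ unless $1\le i\le7$, and
\[
16\,(\psi^j_1,\dots,\psi^j_7)=\begin{cases}(51,-29,-32,-32,21,21,0),&j\text{ even},\\(68,-63,-35,8,8,7,7),&j\text{ odd}.\end{cases}
\]
The remaining parameters are
\begin{equation}\label{eq:param}
\rho=256/T,\qquad c^M_\ell=19\delta^M_\ell+2L_M\mathbf 1_{\{\ell=0\}},\qquad\lambda_\ell=16\big(c_\ell^K+\rho2^\ell c_\ell^Q\big).
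\end{equation}

\begin{algorithm}[h]
\caption{One epoch: $\mathrm{Epoch}(z_0,\widehat F)$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE Set $p_0=0$ and $\bar z_0=z_0$.
\FOR{$t=1,\dots,T$}
\STATE $p_t=(1-\rho)p_{t-1}+\rho\widehat Q_t$ and $G_t=\widehat F+\widehat K_t+p_t$
\STATE $z_t=\arg\min_z\big\{g(z)+\ip{G_t}z+\frac\mu2\|z-z_0\|^2+\sum_\ell\frac{\lambda_\ell}2\|z-w^\ell_{k_\ell(t)-1}\|^2\big\}$
\STATE $\bar z_t=(1-\rho)\bar z_{t-1}+\rho z_t$
\STATE If $t<T$, then for each $\ell$ with $j=t/2^\ell\in\mathbb Z$, form $w_j^\ell,a^\ell_j,v^\ell_j$ and request $q_j^{K,\ell},q_j^{Q,\ell}$.
\ENDFOR
\RETURN $\tilde z=\frac1T\sum_{t=1}^T\bar z_t$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Restarted multilevel method}\label{alg:outer}
\begin{algorithmic}[1]
\STATE Set $z^0=0$.
\FOR{$r=0,\dots,B-1$}
\STATE Snapshot: let $\widehat F$ be the sum of the products $Kz^r$ and $Qz^r$ with tolerance $2^{-r}\mu/36$.
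\STATE $z^{r+1}=\mathrm{Epoch}(z^r,\widehat F)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 4 of Algorithm~\ref{alg:inner} is one proximal step for $g$. The terms of level $\ell$ change only once every $2^\ell$ steps. With running sums, a step therefore costs $O(1)$ vector operations on average, and $O(J)$ vectors are stored.

\subsection{Convergence Guarantees for Sharp Problems}

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{ass:problem} and~\ref{ass:oracle} hold, let $c_0=10^{-9}$, and suppose that
\begin{equation}\label{eq:cond}
\frac1T\Big(L_K+\sum_{\ell<J}2^\ell\delta_\ell^K\Big)+\frac1{T^2}\Big(L_Q+\sum_{\ell<J}4^\ell\delta^Q_\ell\Big)\le c_0\alpha .
\end{equation}
Then Algorithm~\ref{alg:outer} satisfies $\dist_E(z^r,\Zs)\le2^{-r}R_0$ for all $r\le B$. For each matrix, an epoch uses fewer than $T/2^\ell$ products at level $\ell$.
\end{thm}

\begin{rem}
The guarantee is deterministic. If a randomized oracle meets its tolerance with high probability, a union bound over the products is all that is needed. In particular, the escape of iterates from the region of sharpness, which is a main difficulty in \cite{LY}, needs no separate probabilistic argument.
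\end{rem}

The proof uses two lemmas. The first shows that the prediction error is a sum of second differences, one for each time scale.

\begin{lem}\label{lem:est}
Extend the iterates by any constant vector for $t>T$. For each $M\in\{K,Q\}$ there are finitely supported sequences $X^{M,\ell}$, vanishing for $t\le0$, such that $\|X^{M,\ell}\|\le c_\ell^M\|\nabla_{2^\ell}z\|$ and
\[
\widehat M_t=M(z_t-z_0)+\sum_{\ell<J}\big(\nabla_{2^\ell}^2X^{M,\ell}\big)_t,\qquad1\le t\le T .
\]
\end{lem}

\begin{proof}
\emph{Exact products.} Put $o_k^\ell=\frac14(17a^\ell_{k-1}-20a^\ell_{k-2}+7a^\ell_{k-3})$. We claim that
\begin{equation}\label{eq:two}
o_k^\ell-o^{\ell+1}_{\lceil k/2\rceil}=\sum_j\psi^j_{k-j}v_j^\ell .
\end{equation}
Both sides are linear in the sequence $a^\ell$, vanish on constants, and commute with shifts by two. So it suffices to check the unit steps $a_k^\ell=\mathbf 1_{\{k\ge j\}}$ for $j=0,1$. Both terms on the left vanish for $k\le j$. For $k=j+1,j+2,\dots$ their values are
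\[
\begin{array}{lrrrrrrrl}
16\,o^\ell_k:&68&-12&16&16&16&16&16&16,\dots\\
16\,o^{\ell+1}_{\lceil k/2\rceil}\ \ (j=0):&17&17&48&48&-5&-5&16&16,\dots\\
16\,o^{\ell+1}_{\lceil k/2\rceil}\ \ (j=1):&0&51&51&8&8&9&9&16,\dots
\end{array}
\]
Subtracting gives $16\psi^j$, which proves \eqref{eq:two}.

Now sum \eqref{eq:two} over $\ell$ at $k=k_\ell(t)$. Since $o_1^J=z_0$, exact products would give $\widehat M_t=M(o_t^0-z_0)$. Direct expansion shows that
\[
z_t-o_t^0=(\nabla_1^3z)_t+\tfrac78(\nabla_1^3z)_{t-1}.
\]
Hence $M(o^0-z)=\nabla_1^2Y$, where $Y_t=-M[(\nabla_1z)_t+\frac78(\nabla_1z)_{t-1}]$ and $\|Y\|\le2L_M\|\nabla_1z\|$.

\emph{Errors.} Fix $\ell$ and put $h=2^\ell$. Let $\xi_j=q_j^{M,\ell}-Mv_j^\ell$ for $1\le j<T/h$, and $\xi_j=0$ otherwise. We have $\psi^j=\nabla_1^2\phi^j$, where the nonzero entries of $\phi^j$ start at index $1$ and are
\[
\tfrac1{16}(51,73,63,21)\quad(j\text{ even}),\qquad\tfrac1{16}(68,73,43,21,7)\quad(j\text{ odd}).
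\]
The errors of level $\ell$ thus contribute $\nabla_h^2X$ to \eqref{eq:est}, where $X_t=\sum_j\phi^j_{k_\ell(t)-j}\xi_j$. The two vectors $\phi^j$ have $\ell_1$ norms $13$ and $13.25$. Young's inequality, applied separately to even and odd $j$, gives
\[
\|X\|^2\le19^2h\sum_j\|\xi_j\|^2\le(19\delta_\ell^M)^2\,h\sum_j\|v_j^\ell\|^2 .
\]

By \eqref{eq:pyramid}, $a_j^\ell$ is the value at time $jh$ of the convolution of $z$ with the coefficients of
\[
\frac{1+s}2\Big(\frac{1+s+\dots+s^{h-1}}h\Big)^2 .
\]
So $a_j^\ell$ is the mean over block $j$ of a sequence $z'$ that is the convolution of $z$ with a probability vector. Then $v^\ell_j$ is the block mean of $\nabla_hz'$, and Jensen's inequality gives $h\sum_j\|v_j^\ell\|^2\le\|\nabla_hz'\|^2\le\|\nabla_hz\|^2$. Take $X^{M,\ell}=X$ for $\ell\ge1$, and $X^{M,0}=X+Y$.
\end{proof}

The second lemma shows that an epoch approximates a proximal point.

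\begin{lem}\label{lem:epoch}
Let $u$ be the proximal point of $z_0$, let $\eta=\widehat F-F(z_0)$, and let $\Lambda=\sum_\ell2^\ell\lambda_\ell$. Then
\[
\|\tilde z-u\|_E^2\le\Big(\frac1{\rho T}+\frac\Lambda{\mu T}\Big)\|z_0-u\|_E^2+\frac{\|\eta\|^2}{\mu^2}.
\]
\end{lem}

\begin{proof}
Set $z_t=u$ for $t>T$, and write $\zeta_t=z_t-u$ and $\bar\zeta_t=\bar z_t-u$. Let $\mathcal H$ denote convolution with the kernel $(\rho(1-\rho)^i)_{i\ge0}$. By Lemma~\ref{lem:est}, for $1\le t\le T$,
\[
G_t=Kz_t+Q\bar z_t+\eta+\sum_\ell e^\ell_t,\qquad e^\ell=\nabla^2_{2^\ell}\big(X^{K,\ell}+\mathcal HX^{Q,\ell}\big).
\]
Compare the optimality conditions of $z_t$ and $u$. Monotonicity of $\partial g$ and $\ip{K\zeta_t}{\zeta_t}=0$ give
\begin{equation}\label{eq:step}
\ip{Q\bar\zeta_t+\mu\zeta_t+\eta}{\zeta_t}+\sum_\ell\Big(\ip{e_t^\ell}{\zeta_t}+\lambda_\ell\ip{z_t-w^\ell_{k_\ell(t)-1}}{\zeta_t}\Big)\le0 .
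\end{equation}
We sum over $1\le t\le T$. Consider first a single level, put $h=2^\ell$, and drop the index $\ell$.

\emph{The error term.} We have $e_t=0$ for $t\le0$ and $\zeta_t=0$ for $t>T$, so the sum may be extended to $\mathbb Z$. The kernel of $\nabla_1\mathcal H$ has $\ell_1$ norm $2\rho$. Hence that of $\nabla_h\mathcal H$ has $\ell_1$ norm at most $2\rho h$. The sequence $X^K+\mathcal HX^Q$ is summable and $\zeta$ is bounded, so we may sum by parts once:
\begin{equation}\label{eq:err}
|\ip e\zeta|\le\|\nabla_h(X^K+\mathcal HX^Q)\|\,\|\nabla_hz\|\le2(c^K+\rho hc^Q)\|\nabla_hz\|^2=\tfrac\lambda8\|\nabla_hz\|^2 .
\end{equation}

\emph{The anchor term.} Let $S=\sum_{t\ge1}\|z_t-w_{k(t)-1}\|^2$. Polarization, followed by Jensen's inequality on each block, gives
\[
2\sum_{t\ge1}\ip{z_t-w_{k(t)-1}}{\zeta_t}=S+\sum_{t\ge1}\|\zeta_t\|^2-h\sum_{k\ge0}\|w_k-u\|^2\ge S-h\|\zeta_0\|^2 .
\]
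A block mean minimizes the sum of squared distances to its block, so $\sum_t\|z_t-w_{k(t)}\|^2\le S$. Since $k(t-h)=k(t)-1$, the triangle inequality yields $\|\nabla_hz\|\le2\sqrt S$. The anchor term is therefore at least $\frac\lambda8\|\nabla_hz\|^2-\frac{\lambda h}2\|\zeta_0\|^2$.

The first part of this bound absorbs \eqref{eq:err}. Summing over the levels, we obtain from \eqref{eq:step}
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\ip{Q\bar\zeta_t+\mu\zeta_t+\eta}{\zeta_t}\le\tfrac\Lambda2\|\zeta_0\|^2 .
\end{equation}

\emph{The main term.} Let $\ip\cdot\cdot_E$ be the inner product of $\|\cdot\|_E$. We have $\ip\eta{\zeta_t}\ge-\frac\mu2\|\zeta_t\|^2-\frac1{2\mu}\|\eta\|^2$ and $\frac12\|\zeta_t\|^2\ge\ip{\bar\zeta_t}{\zeta_t}-\frac12\|\bar\zeta_t\|_E^2$. So each summand in \eqref{eq:sum} is at least
\[
\mu\ip{\bar\zeta_t}{\zeta_t}_E-\tfrac\mu2\|\bar\zeta_t\|_E^2-\tfrac1{2\mu}\|\eta\|^2 .
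\]
Also $\zeta_t=\bar\zeta_t+\frac{1-\rho}\rho(\bar\zeta_t-\bar\zeta_{t-1})$. Telescoping gives $\sum_t\ip{\bar\zeta_t}{\zeta_t}_E\ge\sum_t\|\bar\zeta_t\|_E^2-\frac1{2\rho}\|\zeta_0\|_E^2$. Thus
\[
\frac\mu2\sum_{t=1}^T\|\bar\zeta_t\|_E^2\le\Big(\frac\mu{2\rho}+\frac\Lambda2\Big)\|\zeta_0\|_E^2+\frac{T\|\eta\|^2}{2\mu}.
\]
Divide by $\mu T/2$ and use the convexity of $\|\cdot\|_E^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:param} and \eqref{eq:cond}, $\Lambda/T\le16\cdot19\cdot256\,c_0\alpha\le\mu/256$. Let $R_r=2^{-r}R_0$, and fix $z^*\in\Zs$ with $\|z^*\|_E=R_0$. We prove by induction that
\[
\dist_E(z^r,\Zs)\le R_r,\qquad\|z^r-z^*\|\le\tfrac32R_0-\tfrac12R_r .
\]
Both hold for $r=0$. Suppose they hold for $r$, and let $u$ be the proximal point of $z^r$. By Lemma~\ref{lem:prox}, $\|u-z^*\|\le\|z^r-z^*\|$, so $z^r$ and $u$ have norm at most $3R_0$. The snapshot error then satisfies $\|\eta\|\le\mu R_r/6$. Lemmas~\ref{lem:prox} and~\ref{lem:epoch} give $\dist_E(u,\Zs)\le R_r/4$ and
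\[
\|z^{r+1}-u\|_E^2\le\tfrac2{256}(2R_r)^2+\tfrac1{36}R_r^2\le\tfrac1{16}R_r^2 .
\]
Both claims for $r+1$ follow by the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $T\ge256$ be the least power of two with $L_K/T+L_Q/T^2\le c_0\alpha/2$. Fix $M$ and drop it from the notation. Sort the tolerances below $L$ as $\delta_{(1)}\le\delta_{(2)}\le\cdots$, and continue the list with free products of tolerance $L$.

Over the whole run, level $J-i$ needs fewer than $B2^i$ products. Give it those with ranks in $(B2^i,B2^{i+1}]$, and set $\delta_{J-i}=\delta_{(B2^{i+1})}$. If $s\le\delta_{J-i}$, then $\nu(s)<B2^{i+1}$, and so $2^i\ge\frac14(1+\nu(s)/B)$. Summing a geometric series,
\[
T^{-\gamma}\sum_\ell2^{\gamma\ell}\delta_\ell=\int_0^L\sum_{i=1}^J2^{-\gamma i}\mathbf 1_{\{s\le\delta_{J-i}\}}\,ds\le2\cdot4^\gamma\,\Gamma\le32\,\Gamma .
\]
Hence \eqref{eq:cond} holds with $c=c_0/64$.
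\end{proof}

\subsection{Convergence Guarantees for Standard-Form LP}\label{sec:lp}

For $\min\{c^Tx:Ax=b,\ x\ge0\}$, take $Q=0$, $g_1(x)=c^Tx+\iota_{\{x\ge0\}}$ and $g_2(y)=b^Ty$, where $\iota$ is the convex indicator function. Let $H$ be the Hoffman constant of the optimality system $x\ge0$, $Ax=b$, $A^Ty+c\ge0$, $c^Tx+b^Ty\le0$.

\begin{cor}
If the LP has an optimal solution, Theorems~\ref{thm:main}(a) and~\ref{thm:upper} apply with any $\alpha\le1/\big(H\sqrt{1+9R_0^2}\big)$.
\end{cor}

\begin{proof}
We argue as in \cite{AHLL}. Any $w\in F(z)+\partial g(z)$ has the form $(A^Ty+c-s,\ b-Ax)$ with $x,s\ge0$ and $s^Tx=0$. Hence $c^Tx+b^Ty=\ip wz$, and the violation of the optimality system has norm at most $\|w\|\sqrt{1+\|z\|^2}$. Hoffman's bound gives \eqref{eq:sharp}.
\end{proof}

\section{Lower Bound}\label{sec:lower}

\begin{mydef}
An algorithm \emph{follows} $(\delta_1,\dots,\delta_N)$ if it makes $N$ products and the $i$-th has tolerance $\delta_i$. Its query vectors and its output may be arbitrary randomized functions of $g$ and the earlier answers.
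\end{mydef}

\begin{thm}\label{thm:lower}
Let $\gamma\in\{1,2\}$, $L>0$, $B\ge1$ and $\delta_1,\dots,\delta_N>0$. Define $\Gamma$ by \eqref{eq:Gamma}, and let $0<\alpha\le2^{-20}\Gamma$. There are a random instance and an admissible oracle such that every algorithm following $(\delta_1,\dots,\delta_N)$ outputs a point with $\dist_E(z,\Zs)>2^{-B}R_0$ with probability at least $0.99$.

For $\gamma=1$, the instance is $\min_x\max_yy^TAx-b^Ty$, with the singular values of $A$ in $[\alpha,L]$. For $\gamma=2$, it is $\min_x\frac12x^TQx-b^Tx$, with the eigenvalues of $Q$ in $[\alpha,L]$.
\end{thm}

The first instance is an LP with free variables. Theorem~\ref{thm:main}(b) follows by taking the matrix with the larger $\Gamma_M$ and setting the other to zero. Counting the $B$ snapshots as products reduces $\Gamma_M$ by a factor of at most $4$.

\begin{rem}\label{rem:adaptive}
Theorem~\ref{thm:lower} fixes the tolerances in advance. Suppose instead that they are chosen adaptively, never below some $\delta_{\min}>0$, and that at most $\nu(s)$ of them are below $s$. On instances of norm at most $s$, all other products can be answered by zero. The theorem with $L=s$ and the constant sequence $\delta_{\min}$ then shows that $(1+\nu(s)/B)^\gamma\ge2^{-20}s/\alpha$ is necessary. Thus $\Gamma=O(\alpha\log(2L/\alpha))$ remains necessary, and adaptivity can relax the criterion by at most a logarithm.
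\end{rem}

We work with coordinates $0,\dots,N+1$, of which the $i$-th product will reveal coordinate $i$. For $j=0,1,2,\dots$, put
\[
s_j=2^{-j}L,\qquad n_j=1+\nu(s_j)/B,\qquad C_j=\{0,N+1\}\cup\{i:\delta_i<s_j\}.
\]
A \emph{cell} of level $j$ is an integer interval $[a,b]$ whose ends are consecutive elements of $C_j$. The products with index strictly inside a cell are too crude to detect a perturbation of size $s_j$. With $\varepsilon=2^{-15}$, set
\[
c_j=\varepsilon s_jn_j^{1-\gamma},\qquad\bar c_j=\sum_{k\ge j}c_k\le2\varepsilon s_j,\qquad\Sigma=\sum_js_jn_j^{-\gamma},\qquad\sigma=\varepsilon\Sigma/15 .
\]
Splitting the integral \eqref{eq:Gamma} at the points $s_j$ shows that $\Gamma\le\Sigma\le2L$. In particular, $\frac34\sigma\ge\alpha$ and $\sigma\le L/2$.

The first lemma places the coordinates on a line so that every gap is far from the cell ends, on a weighted average over the levels.

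\begin{lem}\label{lem:place}
There are points $0=p_0\le p_1\le\dots\le p_{N+1}=B$ with the following property. Let
\[
d_j(p)=\min\Big\{1,\ \min_{i\in C_j}|p-p_i|\Big\},\qquad\varphi=\sum_jc_jd_j,\qquad\bar p_i=\tfrac12(p_i+p_{i+1}).
\]
Then $\varphi(\bar p_i)\ge3\sigma$ for all $0\le i\le N$.
\end{lem}

\begin{proof}
The gaps $l_i=p_{i+1}-p_i$ range over the simplex $\{l\ge0:\sum_il_i=B\}$. The vector $V(l)=(\varphi(\bar p_i))_i$ depends continuously on $l$. By Brouwer's theorem, the map that projects $l-V(l)$ onto the simplex has a fixed point. At this point $\ip{V(l)}{l'-l}\ge0$ for all $l'$ in the simplex. Therefore
\[
\min_i\varphi(\bar p_i)\ge\frac1B\sum_il_i\varphi(\bar p_i)\ge\frac1B\int_0^B\varphi ,
\]
where the last step uses the concavity of $\varphi$ on each gap.

For a cell $[a,b]$ of level $j$ with $p_b-p_a=l$, the integral of $d_j$ over $[p_a,p_b]$ is $l^2/4$ if $l\le2$, and $l-1$ otherwise. In both cases it is at least $l^2/(4+l)$. There are $\nu(s_j)+1$ cells, so the Cauchy--Schwarz inequality gives
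\[
\frac1B\int_0^Bd_j\ge\frac{B}{4(\nu(s_j)+1)+B}\ge\frac1{5n_j}.
\]
Hence $\min_i\varphi(\bar p_i)\ge\sum_jc_j/(5n_j)=3\sigma$.
\end{proof}

The second lemma turns these points into a matrix. Let $P_i$ be the projection onto coordinates $0,\dots,i$.

\begin{lem}\label{lem:matrix}
There are a unit vector $x^\circ\in\RR^{N+2}$ and a matrix $W$ such that:
\begin{itemize}
\item[(i)] $(\sigma I+W)x^\circ$ is supported on coordinate $0$, $\ip{Wx^\circ}{x^\circ}=0$, and $(x^\circ_{N+1})^2\ge e^{-B}$.
\item[(ii)] $\|W\|\le L/2$, and $\|(I-P_i)WP_{i-1}\|\le\delta_i/2$ for $1\le i\le N$.
\item[(iii)] If $\gamma=1$, then $W$ is skew-symmetric. If $\gamma=2$, then $W$ is symmetric and $W\succeq-\frac\sigma4I$.
\end{itemize}
\end{lem}

\begin{proof}
Take the points of Lemma~\ref{lem:place}, and put $\bar p_{-1}=0$ and $\bar p_{N+1}=\infty$. Define $x^\circ\ge0$ by
\[
(x_i^\circ)^2=e^{-\bar p_{i-1}}-e^{-\bar p_i}.
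\]
This is a unit vector, and $(x^\circ_{N+1})^2\ge e^{-B}$.

\emph{Splitting $\sigma e^{-p}$ among the levels.} On $[0,B]$, let
\[
\varphi_j=\sum_{k\ge j}c_kd_k,\qquad\theta_j=\min\{3\sigma,\varphi_j\}-\min\{3\sigma,\varphi_{j+1}\},\qquad f_j(p)=\tfrac13e^{-p}\theta_j(p).
\]
Then $0\le\theta_j\le c_jd_j\le\bar c_j$, and $\theta_j$ is $2\bar c_j$-Lipschitz. So $f_j(p_i)=0$ for $i\in C_j$, and $|f_j'(p)|\le\bar c_je^{-p}$ almost everywhere. The $\theta_j$ sum to $\min\{3\sigma,\varphi\}$, so Lemma~\ref{lem:place} gives $\sum_jf_j(\bar p_i)=\sigma e^{-\bar p_i}$ for $0\le i\le N$.

For a cell $\mathcal I=[a,b]$ of level $j$, let $f_{\mathcal I}$ equal $f_j$ on $[p_a,p_b]$ and zero elsewhere on $[0,\infty]$. It is continuous and obeys the same derivative bound. Define a vector $r_{\mathcal I}$ by
\[
x_i^\circ\,r_{\mathcal I,i}=f_{\mathcal I}(\bar p_i)-f_{\mathcal I}(\bar p_{i-1}),
\]
with $r_{\mathcal I,i}=0$ when $x_i^\circ=0$. This vector is supported on $\mathcal I$. The derivative bound gives $|r_{\mathcal I,i}|\le\bar c_jx_i^\circ$, and telescoping gives $\ip{r_{\mathcal I}}{x^\circ}=0$. Summed over the cells of all levels, $\sum_{\mathcal I}f_{\mathcal I}(\bar p_i)=\sigma e^{-\bar p_i}$ for $0\le i\le N+1$. Therefore
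\begin{equation}\label{eq:flow}
\sum_{\mathcal I}r_{\mathcal I,i}=-\sigma x_i^\circ,\qquad1\le i\le N+1 .
\end{equation}

\emph{The matrix.} For a cell of level $j$, write $r=r_{\mathcal I}$, and let $x$ be $x^\circ$ with the coordinates outside $\mathcal I$ set to zero. If $r=0$, put $W_{\mathcal I}=0$. Otherwise put
\[
W_{\mathcal I}=\frac{rx^T-xr^T}{\|x\|^2}\quad(\gamma=1),\qquad W_{\mathcal I}=\frac{rx^T+xr^T}{\|x\|^2}+\frac{s_j}{16}\,\frac{rr^T}{\|r\|^2}\quad(\gamma=2).
\]
Since $r\perp x$ and $\|r\|\le\bar c_j\|x\|$, we have $W_{\mathcal I}x^\circ=r$ and $\|W_{\mathcal I}\|\le s_j/8$.

Let $W_j$ be the sum of $W_{\mathcal I}$ over the cells of level $j$, and let $W=\sum_jW_j$. Alternate cells are disjoint, so $\|W_j\|\le s_j/4$ and $\|W\|\le L/2$. Now $Wx^\circ=\sum_{\mathcal I}r_{\mathcal I}$, so (i) follows from \eqref{eq:flow} and $r_{\mathcal I}\perp x^\circ$.

If $\delta_i<s_j$, then $i\in C_j$, and no cell of level $j$ has coordinates on both sides of $i$. In that case $(I-P_i)W_jP_{i-1}=0$. The other levels contribute at most $\sum_{j:s_j\le\delta_i}s_j/4\le\delta_i/2$. This proves (ii).

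Only the case $\gamma=2$ of (iii) needs an argument. In the orthonormal basis $x/\|x\|$, $r/\|r\|$, the matrix $W_{\mathcal I}$ is $\left(\begin{smallmatrix}0&t\\t&s_j/16\end{smallmatrix}\right)$ with $0\le t\le\bar c_j$. Its least eigenvalue is at least $-16\bar c_j^2/s_j$, so $W_j\succeq-32(\bar c_j^2/s_j)I$. Since $\bar c_j/\sqrt{s_j}=\sum_{k\ge j}2^{-(k-j)/2}c_k/\sqrt{s_k}$, Young's inequality gives
\[
32\sum_j\frac{\bar c_j^2}{s_j}\le32\cdot12\sum_k\frac{c_k^2}{s_k}=384\,\varepsilon^2\Sigma\le\frac\sigma4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $N+2$ mutually orthogonal copies of $\RR^d$. Draw a uniformly random unit vector $u_i$ in the $i$-th copy, independently for $i=0,\dots,N+1$. The matrix $U=(u_0,\dots,u_{N+1})$ has orthonormal columns. Put
\[
\mathcal M=\sigma I+UWU^T,\qquad x^*=Ux^\circ,\qquad b=\mathcal Mx^* .
\]
Use $A=\mathcal M$ if $\gamma=1$, and $Q=\mathcal M$ if $\gamma=2$. By Lemma~\ref{lem:matrix}, $\|\mathcal M\|\le L$ and $v^T\mathcal Mv\ge\frac34\sigma\|v\|^2\ge\alpha\|v\|^2$ for all $v$. This gives the stated spectral bounds. The unique solution has $x=x^*$, with $y=0$ when $\gamma=1$. The vector $b$ is a fixed multiple of $u_0$.

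\emph{The oracle.} Define the \emph{truncated answer} to the $i$-th product $\mathcal Mv$ as
\[
\sigma v+UP_iWP_{i-1}U^Tv .
\]
By Lemma~\ref{lem:matrix}(ii), its error is at most $\frac{\delta_i}2\|v\|+\frac L2\|(I-P_{i-1})U^Tv\|$. When $\gamma=1$, a product with $K$ also involves $\mathcal M^T$, which is treated in the same way with $-W$ in place of $W$. The oracle returns the truncated answer if it is admissible, and the exact product otherwise.

Consider the ideal run in which all answers are truncated. By induction, its $i$-th query depends only on $u_0,\dots,u_{i-1}$ and the algorithm's randomness. Conditionally on these, $\mathbb E\|(I-P_{i-1})U^Tv\|^2\le\|v\|^2/d$. By Markov's inequality, all truncated answers are admissible except with probability at most $\sum_i2L^2/(d\delta_i^2)$. Outside this event, the real and ideal runs coincide.

\emph{The output.} The output $\hat x$ of the ideal run is independent of $u_{N+1}$. Its component in the last copy of $\RR^d$ lies on a line independent of $u_{N+1}$. The squared cosine between this line and $u_{N+1}$ has mean $1/d$. So, except with probability at most $20/d$,
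\[
\|\hat x-x^*\|^2\ge0.95\,(x^\circ_{N+1})^2\ge0.95\,e^{-B}.
\]
If $\gamma=1$, then $R_0=1$. If $\gamma=2$, then $R_0^2=1+\sigma/\mu$ by Lemma~\ref{lem:matrix}(i), and $\|v\|_E^2\ge\frac34R_0^2\|v\|^2$ for all $v$. In both cases
\[
\dist_E(z,\Zs)^2\ge0.71\,e^{-B}R_0^2>4^{-B}R_0^2 ,
\]
because $0.71\cdot4/e>1$. For large $d$, the two exceptional probabilities sum to at most $0.01$.
\end{proof}

\section{Inexact Oracles}\label{sec:oracles}

\subsection{Low-Precision Arithmetic}

Suppose that only one matrix $M\in\{K,Q\}$ is nonzero, as in LP or a positive definite system, and let $\kappa=L/\alpha\ge1$. Put $\chi=\max\{1,\|\,|M|\,\|/L\}$, where $|M|$ is the entrywise absolute value. For example, $\chi=1$ when $A$ or $Q$ is entrywise nonnegative, and $\chi\le2$ when $Q$ is diagonally dominant.

Round the entries of $M$ and $v$ to $k$-bit significands and accumulate the product exactly. Barring overflow and underflow, this meets the tolerance $3\cdot2^{-k}\chi L$.

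\begin{cor}
Algorithm~\ref{alg:outer} gains $B$ bits using $B$ snapshots and $O(B\kappa^{1/\gamma})$ products whose average significand length is $\log_2\chi+O(1)$.
\end{cor}

\begin{proof}
Take $\delta_\ell=2^{-(\gamma+1)\ell}L$. Then $\sum_\ell2^{\gamma\ell}\delta_\ell\le2L$, so \eqref{eq:cond} holds with $T=O(\kappa^{1/\gamma})$. Level $\ell$ has $T2^{-\ell}-1$ products per epoch, each with $(\gamma+1)\ell+\lceil\log_23\chi\rceil$ bits. The average of $\ell$ over these products is $O(1)$.
\end{proof}

By contrast, a single tolerance must be $O(\alpha)$, which in this error model means $\log_2\kappa-O(1)$ bits for every product.

\subsection{Sampling for Linear Programming}

Let $Q=0$, $L=\|A\|_F\ge\alpha$ and $\nnz(A)\ge m+n$. Suppose that a product with tolerance $\delta$ costs $\pi(\delta)$. The choice $\delta_\ell=2^{-\ell}L/J$ satisfies \eqref{eq:cond} with $T=O(\kappa_F)$, and level $\ell$ then has $O(J\delta_\ell/\alpha)$ products per epoch. With exact snapshots, the cost per bit is
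\begin{equation}\label{eq:cost}
O\Big(\nnz(A)+(m+n)\kappa_F+\frac{J^2}\alpha\sup_{0<\delta\le L}\delta\,\pi(\delta)\Big).
\end{equation}
Below, $\widetilde O$ hides factors polylogarithmic in $m+n$, $\kappa_F$, $B$ and the inverse failure probability.

\textbf{Row-column sampling.} Oracle II of \cite{LY} gives an unbiased estimate of $Kv$ in time $O(m+n)$, with second moment at most $\|A\|_F^2\|v\|^2$. Average $O(\|A\|_F^2/\delta^2)$ samples, repeat logarithmically often, and return an average that is close to a majority of the others. Using the exact product whenever it is cheaper, we get
\[
\pi(\delta)=\widetilde O\big(\min\{\nnz(A),\ (m+n)\|A\|_F^2/\delta^2\}\big).
\]
By \eqref{eq:cost}, the total cost is $\widetilde O\big(B[\nnz(A)+\sqrt{\nnz(A)(m+n)}\,\kappa_F]\big)$. This recovers the LP bound of \cite{LY} for this oracle, with $B$ in place of $B^5$ and with polylogarithmic dependence on the failure probability.

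\textbf{Entry sampling.} Oracle IV of \cite{LY} draws an entry with probability $A_{ij}^2/\|A\|_F^2$. Its second moment at $z=(x,y)$ is
\[
\|A\|_F^2\Big(\sum_i\nnz(A_{i\cdot})\,y_i^2+\sum_j\nnz(A_{\cdot j})\,x_j^2\Big).
\]
The calculation in \cite{LY} omits the nonzero counts. With them, its argument gives $n^2+n^{3/2}\kappa_F$ for dense $n\times n$ matrices, rather than $n^2+n\kappa_F$. We do not obtain the smaller bound classically, but it does hold in the following quantum model. Memory can be written classically and read in superposition, and memory accesses and arithmetic have unit cost.

\begin{cor}
In this model, an $\alpha$-sharp LP can be solved to $B$ bits, with classical output and high probability, in time $\widetilde O\big(B[\nnz(A)+(m+n)\kappa_F]\big)$.
\end{cor}

\begin{proof}
We use \cite[Theorem 1.1]{KO}: given a circuit that generates a real random variable of standard deviation $s$, one can estimate its mean to within $s/k$, with probability at least $2/3$, using the circuit $O(k)$ times. Medians amplify the success probability.

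Build sampling tables for the rows of $K$ once, in time $\widetilde O(\nnz(A))$. For each nonzero row $i$, draw $j$ with probability $K_{ij}^2/\|K_{i\cdot}\|^2$ and output $\|K_{i\cdot}\|^2v_j/K_{ij}$. This variable has mean $(Kv)_i$ and variance at most $\|K_{i\cdot}\|^2\|v\|^2$. Estimating all the means gives a total error of at most $\sqrt2\|A\|_F\|v\|/k$. Hence $\pi(\delta)=\widetilde O((m+n)\|A\|_F/\delta)$, and \eqref{eq:cost} gives the claim.
\end{proof}

With this oracle, all levels cost about the same. Running every product at tolerance $\alpha$ would instead lose a further factor of the condition number.

\section{Conclusions}

Up to absolute constants, the integral \eqref{eq:Gamma} decides whether a prescribed collection of inexact products can solve a sharp linear or quadratic program. For adaptively chosen tolerances, the logarithmic gap of Remark~\ref{rem:adaptive} remains open. The method uses the linearity of $F$, so general convex-concave couplings are not covered. Our constants are large and we report no experiments, so the practical value of the method is untested.

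\end{document}
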